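# The von Bahr-Esseen type inequality under one-sided negative dependence: sharp bounds and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sided von Bahr-Esseen type inequality and the two-sided complete convergence theorems of Wu and Wang assume both upper and lower extended negative dependence. We determine what remains when only the upper form holds, with dominating constant $K$, and the upper and lower means are zero. For $1<p\le2$ and $\sum_i\hat{\mathbb E}[|X_i|^p]\le\delta x^p$, the worst-case capacity of $\{|S_n|\ge x\}$ is $\min\{1,\delta+(\ln K)^{1-1/p}\delta^{1/p}\}$, up to absolute constants. For identically distributed, uniformly integrable variables and all $1\le p<2$, $\alpha p\ge1$, we find the optimal tail condition for convergence of the Baum-Katz series, both under sub-linear expectations and in classical probability. Each condition is matched by a counterexample for every $K>1$ and every symmetric law with finite $p$-th moment that violates it. The two answers can require different orders of moments. One of the examples also violates the Kolmogorov type strong law under sub-linear expectations.

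## 1 Introduction

Let $S_n=X_1+\dots+X_n$. For independent centred random variables and $1\le p\le2$, von Bahr and Esseen (1965) proved that $E|S_n|^p\le2\sum_{i=1}^nE|X_i|^p$. Such bounds lead to rates in the law of large numbers of the type found by Baum and Katz (1965), and they have been extended to many dependence structures. For example, Chen et al. (2014) treated pairwise negatively quadrant dependent variables, whose complete convergence was recently studied by Wu and Volodin (2026). Liu (2009) introduced extended negative dependence, and Chen et al. (2010) proved the strong law under it. Zhang (2022) carried the notion over to sub-linear expectations.

We use the framework of Peng (2010). Let $\mathcal H$ be a linear space of real measurable functions on $(\Omega,\mathcal F)$. It is assumed closed under composition with $C_{l,Lip}(\mathbb R^n)$, the class of locally Lipschitz functions whose Lipschitz constants grow at most polynomially.

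**Definition 1.1.** *A sub-linear expectation is a map $\hat{\mathbb E}:\mathcal H\to[-\infty,\infty]$ that is monotone, preserves constants, is positively homogeneous, and satisfies $\hat{\mathbb E}[X+Y]\le\hat{\mathbb E}[X]+\hat{\mathbb E}[Y]$ whenever the right side is defined.*

Put
$$\hat{\mathcal E}[X]=-\hat{\mathbb E}[-X],\qquad \mathbb V(A)=\inf\{\hat{\mathbb E}[Z]:I_A\le Z\in\mathcal H\},\qquad C_{\mathbb V}[|X|]=\int_0^\infty\mathbb V(|X|>t)\,dt.$$
The capacity $\mathbb V$ is sub-additive and satisfies Markov's inequality. A sequence is identically distributed if $\hat{\mathbb E}[\varphi(X_n)]$ is independent of $n$ for each $\varphi\in C_{l,Lip}(\mathbb R)$.

In our examples $\mathcal H$ consists of all real measurable functions and $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$ for a family $\mathcal P$ of probabilities, with $E_P[Z]=\infty$ when $E_P[Z_+]=\infty$. Then $\mathbb V=\sup_{P\in\mathcal P}P$. The classical case is $\mathcal P=\{P\}$.

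**Definition 1.2** (Zhang, 2022). *The variables $X_1,X_2,\dots$ are upper extended negatively dependent (upper END) with constant $K\ge1$ if*
$$\hat{\mathbb E}\Big[\prod_{i=1}^nf_i(X_i)\Big]\le K\prod_{i=1}^n\hat{\mathbb E}[f_i(X_i)]\tag{1.1}$$
*for all $n$ and all non-negative, non-decreasing, bounded Lipschitz $f_i$. They are lower END if the same holds for non-increasing $f_i$, and END if both properties hold.*

Non-decreasing Lipschitz transformations of the individual variables preserve upper END and its constant.

Wu and Wang (2023) extended an inequality of Zhang (2022) from $p=2$ to $1<p\le2$. They bounded the upper tail of $S_n$ under upper END. Under END and $\hat{\mathbb E}[X_i]=\hat{\mathcal E}[X_i]=0$, they obtained
$$\mathbb V(|S_n|>x)\le2^{2p+1}(1+Ke)x^{-p}\sum_{i=1}^n\hat{\mathbb E}[|X_i|^p].\tag{1.2}$$
Suppose also that the variables are identically distributed, $1\le p<2$, $\alpha p\ge1$, $C_{\mathbb V}[|X_1|^p]<\infty$ and $\lim_{c\to\infty}\hat{\mathbb E}[(|X_1|^p-c)_+]=0$. Their Theorems 2.4 and 2.5, which improve results of Zhong and Wu (2017), then give in particular
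$$\sum_{n=1}^\infty n^{\alpha p-2}\,\mathbb V(|S_n|>\varepsilon n^\alpha)<\infty\quad\text{for all }\varepsilon>0.\tag{1.3}$$

It is natural to ask whether lower END is needed here. Once both means vanish, a bound on the upper tail also restricts the lower tail. Moreover, classical upper END variables with $K=1$ are pairwise negatively quadrant dependent, so the inequality of Chen et al. (2014) controls both of their tails. The two-sided results for general $K$ cited above use both halves of the definition, and we know of no published determination of (1.2) or (1.3) under one half alone.

We settle both questions, treating (1.3) for every $K>1$. The upper bounds rest on an inequality in which $\ln K$ is paid only once for any number of disjoint blocks. The lower bounds come from giving a block a small positive drift, which upper END tolerates, and cancelling that drift by a rare simultaneous fall of many variables.

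Throughout, $C$ and $c$ are positive constants that may change from line to line but do not depend on the summation indices. We write $x_+=\max(x,0)$, $\ln^+x=\ln\max(x,1)$, and
$$\psi(x)=\min(x^2,|x|),\qquad D_k=\{2^k,\dots,2^{k+1}-1\}.$$
Note that $\psi(x)\le|x|^p$ for $1\le p\le2$.

## 2 Main results

We begin with the inequality for blocks.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be upper END with constant $K$, and let $\hat{\mathbb E}[X_i]=\hat{\mathcal E}[X_i]=0$ for all $i$. For disjoint sets $I_1,\dots,I_m\subset\{1,\dots,n\}$,*
$$\hat{\mathbb E}\Big[\sum_{k=1}^m\psi\Big(\sum_{i\in I_k}X_i\Big)\Big]\le3\ln K+24\sum_{i=1}^n\hat{\mathbb E}[\psi(X_i)].$$

It yields the sharp replacement for (1.2).

**Theorem 2.2.** *Let $1<p\le2$, $K\ge1$, $\delta>0$, and*
$$B=\min\big\{1,\ \max\{\delta,\ (\ln K)^{1-1/p}\delta^{1/p}\}\big\}.$$
*If $X_1,\dots,X_n$ are as in Theorem 2.1, $x>0$ and $\sum_i\hat{\mathbb E}[|X_i|^p]\le\delta x^p$, then $\mathbb V(|S_n|\ge x)\le27B$. Conversely, for some $n$ there are classical random variables satisfying these hypotheses with $x=1$ and $P(|S_n|\ge1)\ge B/2$.*

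**Remark 2.1.** For $K=1$, lower END can therefore be deleted from (1.2), up to the value of the constant. For each $K>1$ the decay drops from $x^{-p}$ to $x^{-1}$, and no choice of constant restores (1.2).

For complete convergence we use the following assumption.

**(A)** $\{X_n,n\ge1\}$ is identically distributed and upper END with constant $K$. Moreover, $\hat{\mathbb E}[X_1]=\hat{\mathcal E}[X_1]=0$ and $\lim_{c\to\infty}\hat{\mathbb E}[(|X_1|-c)_+]=0$.

Under (A), let $\xi\ge0$ be an ordinary random variable with $P(\xi>t)=\mathbb V(|X_1|>t)$ for all but countably many $t>0$. Thus $E\xi^s=C_{\mathbb V}[|X_1|^s]$ for $s>0$.

From now on $1\le p<2$ and $\alpha p\ge1$, except in the proof of Theorem 2.2. Put $u=\alpha(p-1)$ and, for $\alpha>1$,
$$r=\frac{\alpha p-1}{\alpha-1},\qquad\rho=\frac{2\alpha p-3}{\alpha-1}.$$
The following seven cases partition the parameter range.

| Case | Parameters | Classical condition | Sub-linear condition |
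|---|---|---|---|
| (a) | $p=\alpha=1$ | $E\xi<\infty$ | $E\xi\ln^+\xi<\infty$ |
| (b) | $p=1$, $\alpha>1$ | $E\xi\ln^+\xi<\infty$ | $E\xi\ln^+\xi<\infty$ |
| (c) | $\alpha p<2$, $0<u<\frac12$ | $E\xi^{1/(1-u)}<\infty$ | $\int_0^\infty P(\xi>t)^{1-u}dt<\infty$ |
| (d) | $\alpha\le1$, $u\ge\frac12$ | $\xi=0$ a.s. | $\xi=0$ a.s. |
| (e) | $\alpha>1$, $\alpha p<2$, $u=\frac12$ | $E\xi^2\ln^+\xi<\infty$ | $E\xi^r<\infty$ |
| (f) | $\alpha>1$, $\alpha p<2$, $u>\frac12$ | $E\xi^\rho<\infty$ | $E\xi^r<\infty$ |
| (g) | $p>1$, $\alpha p\ge2$ | $E\xi^r<\infty$ | $E\xi^r<\infty$ |

We say that a law $\mu$ on $\mathbb R$ violates a condition if the condition fails for $\xi=|X|$ with $X\sim\mu$.

**Theorem 2.3.** *(i) On a classical probability space, (A) and the classical condition imply (1.3).*

*(ii) Let $K>1$, and let $\mu$ be a symmetric law with finite $p$-th moment that violates the classical condition. Then there is a classical upper END sequence with constant $K$ and common law $\mu$ such that $\sum_nn^{\alpha p-2}P(S_n<-\varepsilon n^\alpha)=\infty$ for some $\varepsilon>0$.*

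**Theorem 2.4.** *(i) On a sub-linear expectation space, (A) and the sub-linear condition imply (1.3).*

*(ii) Let $K>1$, and let $\mu$ be a symmetric law with finite $p$-th moment that violates the sub-linear condition. Then there is a sequence satisfying (A), with*
$$\mathbb V(|X_1|>t)=\mu(|x|>t)\quad(t\ge1),\qquad\lim_{c\to\infty}\hat{\mathbb E}[(|X_1|^p-c)_+]=0,$$
*such that $\sum_nn^{\alpha p-2}\mathbb V(S_n<-\varepsilon n^\alpha)=\infty$ for some $\varepsilon>0$. In cases (b), (c), (d) and (g), each $X_n$ has law $\mu$ under every $P\in\mathcal P$.*

**Remark 2.2.** Every sub-linear condition in the table is strictly stronger than $E\xi^p<\infty$. Hence the two-sided parts of Theorems 2.4 and 2.5 of Wu and Wang (2023) fail under upper END for all $1\le p<2$ and $\alpha p\ge1$. This happens already with unit weights, no slowly varying factor, and $K$ arbitrarily close to 1. In case (d), which includes $\alpha=1$ and $p\ge3/2$, they fail even for variables with values $\pm1$.

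**Remark 2.3.** The two columns differ in cases (a), (c), (e) and (f). For $\alpha p=1$, the classical result keeps the $p$-th moment condition and the sub-linear one does not. For $p=3/2$ and $\alpha=6/5$, a moment of order $3/2$ suffices under END. Under upper END the required order is 3 in classical probability and 4 under sub-linear expectations.

**Remark 2.4.** The exponent $r$ is the one that arises for arbitrary dependence; compare Balka and Tómács (2018). The sub-linear conditions in (a) and (c) occur in the study of $\sum_nn^{-1-1/s}E|S_n|$, $1\le s<2$, for independent summands, by Hechner and Heinkel (2010) and Li et al. (2011). What is new here is that these conditions are exact for the tail series under upper END.

Zhang (2022, Theorem 4.2) proved a strong law for identically distributed END variables with $C_{\mathbb V}[|X_1|]<\infty$ and $\lim_{c\to\infty}\hat{\mathbb E}[(|X_1|-c)_+]=0$. When $\mathbb V$ is countably sub-additive, it places all limit points of $S_n/n$ in $[\hat{\mathcal E}[X_1],\hat{\mathbb E}[X_1]]$ outside a set of capacity zero. This fails under upper END even when the interval is a single point.

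**Theorem 2.5.** *For every $K>1$ there is a sequence satisfying (A), with $C_{\mathbb V}[|X_1|]<\infty$ and $\mathbb V$ countably sub-additive, such that*
$$\mathbb V\Big(\liminf_{n\to\infty}\frac{S_n}n\le-\frac12\Big)=1.$$

## 3 Some lemmas

The first two lemmas are routine and use no dependence assumption.

**Lemma 3.1.** *Under (A), $\hat{\mathbb E}[g(|X_n|)]\le Eg(\xi)$ for every non-decreasing Lipschitz function $g$ on $[0,\infty)$ with $g(0)=0$.*

**Proof.** If $Z\ge0$ and $\lim_{c\to\infty}\hat{\mathbb E}[(Z-c)_+]=0$, then $\hat{\mathbb E}[Z]\le C_{\mathbb V}[Z]$; see Zhang (2022, Section 2). Apply this to $Z=g(|X_1|)\le C|X_1|$, for which $C_{\mathbb V}[Z]=Eg(\xi)$. $\Box$

**Lemma 3.2.** *Assume (A) and $\alpha>1$. Then (1.3) holds if $p>1$ and $E\xi^r<\infty$, or if $p=1$ and $E\xi\ln^+\xi<\infty$.*

**Proof.** With $b=\varepsilon n^{\alpha-1}/2$ we have $|S_n|\le nb+\sum_{i\le n}(|X_i|-b)_+$. By Markov's inequality and Lemma 3.1, the series in (1.3) is at most
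$$C\,E\Big[\xi\sum_{n\ge1}n^{u-1}I(\varepsilon n^{\alpha-1}<2\xi)\Big].$$
The inner sum is at most $C\xi^{u/(\alpha-1)}$ if $u>0$, and at most $C(1+\ln^+\xi)$ if $u=0$. Finally, $1+u/(\alpha-1)=r$. $\Box$

Sampling without replacement is negatively associated (Joag-Dev and Proschan, 1983). The next lemma measures the cost of placing too few small labels in the population.

**Lemma 3.3.** *Let $h_1,\dots,h_J\ge0$ be integers and let $d_1,\dots,d_J>0$. Put $N_l=h_l+d_l$ and $\Lambda=\sum_ld_l^2/N_l$, and let $N$ be an integer with $\sum_lN_l\le N/2$. Let $(\ell_1,\dots,\ell_N)$ be a uniformly random arrangement of $h_l$ copies of $l$ for each $l\le J$, with all remaining entries equal to $J+1$. Let $\ell^*$ equal $l\le J$ with probability $N_l/N$, and $J+1$ otherwise. Then, for non-negative non-decreasing $g_i$,*
$$E\prod_{i=1}^Ng_i(\ell_i)\le e^{12\Lambda+2/N}\prod_{i=1}^NEg_i(\ell^*).$$

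**Proof.** Each $g_i$ is a non-negative combination of the indicators $I(\,\cdot>l)$, $0\le l\le J$. So we may take $g_i=I(\,\cdot>l_i)$. Put
$$j_l=\#\{i:l_i\ge l\},\qquad n_l=N-\sum_{j<l}h_j,\qquad q_l=\frac{N_l}{N-\sum_{j<l}N_j}.$$
Place the labels $1,\dots,J$ in turn. Unless the left side is zero, its ratio to $\prod_iEg_i(\ell^*)$ is
$$\prod_{l=1}^J\prod_{i=0}^{j_l-1}\frac{1-h_l/(n_l-i)}{1-q_l}.$$
We have $q_l\le\min(1/2,2N_l/N)$, $n_l\ge N/2$ and $n_lq_l\ge N_l$. Set
$$d_l'=n_lq_l-h_l=d_l+q_l\sum_{j<l}d_j.$$
Each factor is at most $1+2d_l'/n_l$, and it exceeds 1 only when $i<d_l'/q_l$. The logarithm of the ratio is therefore at most
$$\sum_l\frac{2d_l'}{n_l}\Big(\frac{d_l'}{q_l}+1\Big)\le\sum_l\Big(\frac{3(d_l')^2}{n_lq_l}+\frac{q_l}{n_l}\Big)\le3\sum_l\frac{(d_l')^2}{N_l}+\frac2N.$$
The Cauchy-Schwarz inequality gives $(\sum_ld_l)^2\le\Lambda N/2$. Hence
$$\sum_l\frac{(d_l')^2}{N_l}\le2\Lambda+\frac8{N^2}\Big(\sum_ld_l\Big)^2\sum_lN_l\le4\Lambda,$$
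which proves the lemma. $\Box$

The last lemma needs some notation. Fix $a>0$ and a symmetric law $\mu$ with finite $p$-th moment. For $s>0$ put $F(s)=\mu((-\infty,-s])$, so that $F(s)\le1/2$.

A *scheme of order $k\ge1$* is a finite list of triples $(h_l,d_l,s_l)$, $1\le l\le J$, with integers $h_l\ge0$ and real numbers $d_l,s_l>0$, such that for every $l$,
$$\sum_{j\le l}(h_j+d_j)\le2^kF(s_l),\qquad1\le\frac{a2^{k\alpha}}{s_l}\le2^{k-1},\qquad\sum_{j=1}^Jd_js_j\le\frac{a2^{k\alpha}}2.\tag{3.1}$$
Its *cost* and *gain* are
$$\Lambda_k=\sum_l\frac{d_l^2}{h_l+d_l},\qquad G_k=2^{k(u-1)}\sum_ld_ls_l.$$

**Lemma 3.4.** *Suppose that a scheme is given for each $k$ in a set $\Gamma$, and that $\sum_{k\in\Gamma}(12\Lambda_k+2^{1-k})\le\ln K$. Then there is a classical upper END sequence with constant $K$ and common law $\mu$ such that*
$$\sum_{n\in D_{k+1}}n^{\alpha p-2}P(S_n<-\varepsilon n^\alpha)\ge cG_k\qquad(k\in\Gamma,\ k\ge k_0).$$
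*Here $\varepsilon=a4^{-\alpha-1}$, and $c$ and $k_0$ depend only on $a,\alpha,p,\mu,K$.*

**Proof.** We use Theorem 2.1, whose proof does not depend on this section.

*Construction.* Different blocks $D_k$ will be independent. For $k\notin\Gamma$, take independent variables with law $\mu$. Now let $k\in\Gamma$ and $N=2^k$.

Divide $(0,1)$, starting from the left, into intervals $\Delta_l$ of length $(h_l+d_l)/N$, $l\le J$, and a remainder $\Delta_{J+1}$. Let $Q$ be the left-continuous quantile function of $\mu$. By (3.1), $Q\le-s_l$ on $\Delta_l$ for $l\le J$. Also $\Delta_{J+1}\supset(1/2,1)$, and $Q\ge0$ on $(1/2,1)$.

Put $m_l=\lceil a2^{k\alpha}/s_l\rceil\le N/2$, and choose the following objects independently.

- Variables $Z_{i,l}=Q(U_{i,l})$ for $i\in D_k$ and $l\le J+1$, where the $U_{i,l}$ are independent and uniform on $\Delta_l$.
- A uniformly random ordering of $D_k$.
- A variable $\eta_k$ that equals $l\in\{1,\dots,J\}$ with probability $d_l/m_l$, and equals 0 otherwise. By (3.1), $P(\eta_k=0)\ge1/2$.

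Give the first $h_1$ indices in the ordering the label 1, the next $h_2$ the label 2, and so on. Give the remaining indices the label $J+1$. Denote the labels by $\ell_i$ and put $Y_i=Z_{i,\ell_i}$.

Let $R_l$ consist of the last $m_l$ indices in the ordering; they all have label $J+1$. If $\eta_k=l\ge1$, change their labels to $l$. Define $X_i$ to be $Z_{i,l}$, where $l$ is the final label of $i$.

By exchangeability, a given index has final label $l\le J$ with probability $(h_l+d_l)/N$. Thus $X_i\sim\mu$. Since $X_i\le Y_i$, Lemma 3.3 with $g_i(l)=Ef_i(Z_{i,l})$ proves (1.1) inside $D_k$, with constant $\exp(12\Lambda_k+2^{1-k})$. Multiplying over the blocks proves upper END with constant $K$.

*The lower tail.* Let $n\in D_{k+1}$ and $x=a2^{k\alpha}/4$, so that $x>\varepsilon n^\alpha$. With $\lambda=24\ln K+8$, Theorem 2.1 and Markov's inequality give
$$P(S_n>x)\le\lambda^{-1}\Big(3\ln K+24\,nE\psi\Big(\frac{\lambda X_1}{\varepsilon n^\alpha}\Big)\Big).$$
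For fixed $y$, we have $n\psi(y/n^\alpha)\le|y|^p$, and $n\psi(y/n^\alpha)\to0$ because $\alpha>1/2$. By dominated convergence, $P(S_n>x)\le1/8$ for $k\ge k_0$, where $k_0$ does not depend on the schemes.

Let $S_n^0$ be obtained from $S_n$ by replacing $X_i$ with $Y_i$ on $D_k$. Put
$$W_l=\sum_{i\in R_l}(Z_{i,J+1}-Z_{i,l}).$$
The vector $(S_n^0,W_1,\dots,W_J)$ is independent of $\eta_k$. In particular,
$$P(S_n^0>x)=P(S_n>x\mid\eta_k=0)\le1/4.$$
Given the ordering, the terms of $W_l$ are independent and non-negative, and each is at least $s_l$ with probability at least $1/2$. Since $m_ls_l/2\ge2x$, it follows that $P(W_l\ge2x)\ge1/2$.

On $\{\eta_k=l\}$ with $l\ge1$, we have $S_n=S_n^0-W_l$. Consequently
$$P(S_n\le-x)\ge\frac14\sum_l\frac{d_l}{m_l}\ge\frac1{8a2^{k\alpha}}\sum_ld_ls_l.$$
Multiply by $n^{\alpha p-2}$ and sum over $n\in D_{k+1}$. $\Box$

## 4 The proofs of the main results

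**Proof of Theorem 2.1.** We may assume that $v=\sum_i\hat{\mathbb E}[\psi(X_i)]$ is finite. Put
$$T_k=\sum_{i\in I_k}X_i,\qquad U_k=\sum_{i\in I_k}\min(X_i,1),\qquad W=\prod_{k=1}^m\frac{1+e^{U_k}}2.$$
Since $e^{\min(x,1)}\le1+x+\psi(x)$ for all $x$, we have
$$\hat{\mathbb E}[e^{\min(X_i,1)}]\le\exp\big(\hat{\mathbb E}[\psi(X_i)]\big).$$
Expand $W$ as an average of $2^m$ products. The sets $I_k$ are disjoint, so (1.1) applies to every product. This gives $\hat{\mathbb E}[W]\le A:=Ke^v$.

The function $H(y)=\ln\frac{1+e^y}2$ is 1-Lipschitz, and $\ln\cosh(y/2)=H(y)-y/2$. Also
$$0\le T_k-U_k\le\sum_{i\in I_k}\psi(X_i),\qquad\sum_kH(U_k)=\ln W\le\ln A+\frac WA-1.$$
Hence, pointwise,
$$\sum_k\ln\cosh\frac{T_k}2\le\ln A+\frac WA-1+\sum_i\psi(X_i)+\frac12\sum_k\sum_{i\in I_k}(-X_i).$$
As $\hat{\mathbb E}[-X_i]=0$, sub-additivity yields
$$\hat{\mathbb E}\Big[\sum_k\ln\cosh\frac{T_k}2\Big]\le\ln K+2v.$$

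For $|y|\le1$ we have $\ln\cosh y\ge\ln(1+y^2/2)\ge y^2/3$. By convexity, $\ln\cosh y\ge\psi(y)/3$ for every $y$. Apply the last display to the variables $2X_i$ and use $\psi(2y)\le4\psi(y)$. $\Box$

**Proof of Theorem 2.2.** Write $L=\ln K$. For $\lambda\ge1$, Theorem 2.1 gives
$$\mathbb V(|S_n|\ge x)\le\lambda^{-1}\hat{\mathbb E}[\psi(\lambda S_n/x)]\le3L/\lambda+24\lambda^{p-1}\delta.$$
The choice $\lambda=\max\{1,(L/\delta)^{1/p}\}$ proves the upper bound.

If $\delta\ge L$, then $B=\min(1,\delta)$. For the lower bound, take one symmetric variable with values $0,\pm1$ and $P(|X_1|=1)=B$.

If $\delta<L$, put $q=B/2$ and $n=\lceil L/B\rceil$. Let $X_1=\dots=X_n=\zeta$, where $\zeta$ equals $-1/n$ with probability $q$ and equals $z=q/(n(1-q))$ otherwise. Then $E\zeta=0$. Since $f_i(\zeta)\le f_i(z)\le(1-q)^{-1}Ef_i(\zeta)$ for $i\ge2$, inequality (1.1) holds with constant
$$(1-q)^{-(n-1)}\le e^{2q(n-1)}\le K.$$
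Moreover $|\zeta|\le1/n$ and $E|\zeta|=B/n$. Therefore
$$\sum_iE|X_i|^p\le Bn^{1-p}\le B^pL^{1-p}\le\delta,$$
while $P(S_n=-1)=B/2$. $\Box$

**Proof of Theorem 2.3 (i).** Cases (b) and (g) follow from Lemma 3.2, and case (d) is trivial. In the other cases $u<1$.

Fix $0<\varepsilon<1$. Put $t_k=2^{k(u-1)}$ and $\tau_b(x)=\max\{-b,\min(x,b)\}$. For $i\in D_k$, let $X_i'=g_k(X_i)-Eg_k(X_i)$, where
$$g_k(x)=\begin{cases}\tau_{2^k}(x)&\text{in case (a)},\\ x&\text{in case (c)},\\ x-\tau_{\varepsilon2^{k(\alpha-1)}}(x)&\text{in cases (e), (f)}.\end{cases}$$
These functions are non-decreasing and Lipschitz. We claim that
$$\sum_k2^kE\psi(t_kX'_{2^k})<\infty.\tag{4.1}$$
In case (a), this sum is at most $\sum_k2^{-k}E\min(\xi^2,4^k)\le CE\xi$. In case (c), put $\gamma=1/(1-u)\in(1,2)$ and use $\sum_k2^k\psi(2^{-k/\gamma}x)\le C|x|^\gamma$. In cases (e) and (f), the sum is at most
$$E\Big[\xi^2\sum_k2^{k(2u-1)}I(\xi>\varepsilon2^{k(\alpha-1)})\Big].$$
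This is finite by the classical condition, since $2+(2u-1)/(\alpha-1)=\rho$.

Define
$$y_k=\max_IE\Big(\Big|\sum_{i\in I}X_i'\Big|-\varepsilon2^{k\alpha}\Big)_+,$$
where $I$ ranges over the initial segments of $D_k$. Since $t_k2^{k\alpha}\ge1$, we have $t_k(|y|-\varepsilon2^{k\alpha})_+\le\psi(t_ky)/\varepsilon$. Apply Theorem 2.1 to the variables $t_kX_i'$, $i\in D_k$, with one maximizing segment from each of finitely many blocks. By (4.1), we obtain $\sum_kt_ky_k<\infty$.

Let $S_n'=\sum_{i\le n}X_i'$. As $\alpha>1/2$, we have $\sum_{j\le k}2^{j\alpha}\le4\cdot2^{k\alpha}$. For $n\in D_k$, Markov's inequality therefore gives
$$P(|S_n'|>5\varepsilon n^\alpha)\le\varepsilon^{-1}2^{-k\alpha}\sum_{j\le k}y_j.$$
It follows that
$$\sum_nn^{\alpha p-2}P(|S_n'|>5\varepsilon n^\alpha)\le C\sum_kt_k\sum_{j\le k}y_j\le C\sum_jt_jy_j<\infty.$$

It remains to compare $S_n$ with $S_n'$. They are equal in case (c), and $|S_n-S_n'|\le2\varepsilon n^\alpha$ in cases (e) and (f). In case (a), the centring terms sum to $o(n)$. Thus, for large $k$ and $n\in D_k$,
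$$P(|S_n-S_n'|>2\varepsilon n)\le2^{k+1}P(\xi>2^k)+\varepsilon^{-1}\sum_{j\le k}2^{j-k}E[\xi I(2^j<\xi\le2^k)].$$
The sum of the right side over $k$ is at most $CE\xi$. Since $\varepsilon$ is arbitrary, (1.3) follows. $\Box$

**Proof of Theorem 2.3 (ii).** There is nothing to prove in case (a). In the other cases it suffices to find schemes with
$$\sum_k\Lambda_k<\infty,\qquad\sum_kG_k=\infty.$$
Indeed, Lemma 3.4 then applies after finitely many $k$ are discarded. For the same reason, (3.1) need only hold for large $k$.

Write $\pi_j=F(2^j)-F(2^{j+1})$ for integers $j\ge0$. Triples indexed by $j$ are listed in decreasing order of $j$. The first condition in (3.1) then holds whenever $s=2^j$ and $h+d\le2^k\pi_j$ for each triple. We omit any $k$ whose list is empty.

**Case 1: $p=1<\alpha$.** Here $\sum_jj2^j\pi_j=\infty$. Take $a=1$ and $\beta=\max(1,\alpha-1)<\alpha$. At order $k$, use the triples
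$$(0,\ 2^k\pi_j,\ 2^j),\qquad k\beta+1\le j\le k\alpha,\quad\pi_j>0.$$
The second condition in (3.1) holds because $\alpha-\beta\le1$. The third holds for large $k$ because $\sum_j2^j\pi_j<\infty$.

The costs satisfy $\Lambda_k\le2^kF(2^k)$, so they are summable. The gain is the sum of $2^j\pi_j$ over the chosen $j$. Each large $j$ with $\pi_j>0$ is chosen for at least $cj$ values of $k$, so the gains have infinite sum.

**Case 2: case (c), or case (g) with $\alpha p=2$.** Here $0<u<1$, and the moment of order $\gamma=1/(1-u)$ is infinite. Note that $\gamma=r$ when $\alpha p=2$. Since the $p$-th moment is finite, we must have $\alpha p>1$, and so $1/\gamma<\alpha$.

The positive numbers $A_j=\min\{1,2^jF(2^{j/\gamma})\}$ have infinite sum. For the integers $m\ge\gamma$, choose successively disjoint finite sets $\Gamma_m$ such that
$$2^{um}\le\sum_{k\in\Gamma_m}A_{k+m}\le2^{um}+1,\qquad(k+m)/\gamma\le k\alpha\quad(k\in\Gamma_m).$$
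Take $a=1$, and for $k\in\Gamma_m$ use the single triple
$$(h,d,s)=(0,\ 2^{-m}A_{k+m},\ 2^{(k+m)/\gamma}).$$
Then $d\le\min\{1/2,2^kF(s)\}$ and $1\le2^{k\alpha}/s=2^{k(\alpha p-1)-m/\gamma}\le2^{k-1}$, which proves (3.1).

The total cost is at most $\sum_m2^{-m}(2^{um}+1)<\infty$. Since $G_k=2^{-um}A_{k+m}$, each $\Gamma_m$ contributes at least 1 to the total gain.

**Case 3: case (g) with $\alpha p>2$.** Take $a=1$ and the single triple with
$$h=0,\qquad s=2^{k(\alpha-1)+1},\qquad d=\min\{2^kF(s),2^{k(2-\alpha p)}\}.$$
Conditions (3.1) hold for $k\ge2$, and the costs are summable. The gain is $2\min\{2^{k(\alpha p-1)}F(s),1\}$. Its sum over $k$ diverges because the $r$-th moment is infinite.

**Case 4: cases (d), (e) and (f).** Rescaling $\mu$ changes only $\varepsilon$, so we may assume $\pi_0>0$. Take $a=1/2$ and choose $\beta$ with
$$(\alpha-1)_+<\beta<\min\{1-u,\ \alpha-\tfrac12\}.$$
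This is possible because $\alpha p<2$, $u<1$ and $\alpha>1/2$. Consider the integer pairs $(k,j)$ with $k\ge1$ and $k(\alpha-1)_+\le j\le k\beta$, and put
$$A_{k,j}=2^{k(2u-1)}4^j\pi_j.$$

These numbers have infinite sum. In case (d), the terms with $j=0$ suffice. In cases (e) and (f), sum first over $j/\beta\le k\le j/(\alpha-1)$. For large $j$ the result is at least $cj4^j\pi_j$ or $c2^{j\rho}\pi_j$, respectively, and the violated condition gives divergence.

Discard the pairs with $2^k\pi_j<2$. They contribute at most $C\sum_k2^{2k(u-1+\beta)}<\infty$. On the remaining pairs, the family $(\sqrt{A_{k,j}})$ is still not in $\ell^2$. Hence there are $\lambda_{k,j}\in(0,1]$ with
$$\sum\lambda_{k,j}^2<\infty,\qquad\sum\lambda_{k,j}\sqrt{A_{k,j}}=\infty.$$
At order $k$, use one triple for each remaining pair $(k,j)$:
$$h=\lfloor2^{k-1}\pi_j\rfloor,\qquad d=\lambda_{k,j}\sqrt h,\qquad s=2^j.$$
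Then $h\ge2^{k-2}\pi_j$ and $h+d\le2h\le2^k\pi_j$. The second condition in (3.1) follows, for large $k$, from $k(\alpha-1)\le j\le k\beta$. The third follows from
$$\sum_jd\,s\le2\cdot2^{k(1/2+\beta)}=o(2^{k\alpha}).$$
Finally,
$$\Lambda_k\le\sum_j\lambda_{k,j}^2,\qquad G_k\ge\frac12\sum_j\lambda_{k,j}\sqrt{A_{k,j}}.$$
This completes the proof. $\Box$

**Proof of Theorem 2.4 (i).** Cases (b), (e), (f) and (g) follow from Lemma 3.2. If $\xi=0$ a.s., Lemma 3.1 gives $\hat{\mathbb E}[|S_n|]=0$, which settles case (d). It remains to treat (a) and (c) with $P(\xi>0)>0$.

For $j\ge1$, let $s_j=\inf\{t\ge0:P(\xi>t)\le2^{-j}\}$. For non-negative non-decreasing $g$,
$$\sum_j2^{-j-1}g(s_j)\le Eg(\xi)\le\sum_j2^{-j}g(s_j).\tag{4.2}$$
Put $c_i=\min(2^i,2^{i/2})$ for $i\in\mathbb Z$, and let $b_k=\sum_{j\ge1}c_{k-j}s_j$. Then $0<b_k<\infty$, and
$$2^kE\psi(\xi/b_k)\le\sum_{j\le k}\Big(\frac{c_{k-j}s_j}{b_k}\Big)^2+\sum_{j>k}\frac{c_{k-j}s_j}{b_k}\le1.$$
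Using $|y|\le1+\psi(y)$, Theorem 2.1 and Lemma 3.1, we obtain
$$\hat{\mathbb E}[|S_n|]\le(49+3\ln K)b_k\qquad(n\in D_k).$$
By Markov's inequality, the series in (1.3) is at most
$$C\sum_{k\ge0}2^{k(u-1)}b_k=C\sum_{j\ge1}2^{j(u-1)}s_j\sum_{i\ge-j}2^{i(u-1)}c_i.$$

In case (c), the inner sum is bounded because $0<u<1/2$. Moreover,
$$\sum_j2^{j(u-1)}s_j=\int_0^\infty\sum_{j:\,2^{-j}<P(\xi>t)}2^{-j(1-u)}\,dt\le C\int_0^\infty P(\xi>t)^{1-u}dt<\infty.$$
In case (a), the inner sum is at most $Cj$. Since $js_j\le j2^{j/2}+Cs_j\ln^+s_j$, inequality (4.2) gives $\sum_jj2^{-j}s_j<\infty$. $\Box$

**Proof of Theorem 2.4 (ii).** Cases (b), (d) and (g) are contained in Theorem 2.3. In the remaining cases $\mu$ has unbounded support. We let $X_n$ be the coordinates on $\mathbb R^{\mathbb N}$.

**Case (c).** Take $a=1$, and fix $d\in(0,1/2]$ with $24d\le\ln K$. For large $k$, let
$$s_k=\max\{s>0:F(s)\ge d2^{-k}\}.$$
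The maximum exists because $F$ is left-continuous. We have $s_k\ge t$ whenever $F(t)\ge d2^{-k}$. Together with $\int_0^\infty F(t)^{1-u}dt=\infty$, this gives
$$\sum_k2^{k(u-1)}s_k=\infty.$$
Discard the $k$ with $s_k<2^{k(\alpha-1)+1}$. Their contribution is at most $2\sum_k2^{k(\alpha p-2)}<\infty$.

Since $s_k\to\infty$ and $\mu$ has finite $p$-th moment, $d2^{-k}s_k^p\le s_k^pF(s_k)\to0$. Hence $s_k=o(2^{k\alpha})$. For every remaining large $k$, the triple $(0,d,s_k)$ is therefore a scheme, and $12\Lambda_k+2^{1-k}\le\ln K$.

Let $P_k$ be the law supplied by Lemma 3.4 with $\Gamma=\{k\}$, and put $\hat{\mathbb E}=\sup_kE_{P_k}$. All marginals of all the $P_k$ equal $\mu$, so (A) and the other marginal requirements hold. Finally,
$$\sum_nn^{\alpha p-2}\mathbb V(S_n<-\varepsilon n^\alpha)\ge cd\sum_k2^{k(u-1)}s_k=\infty.$$

The last two constructions also use uncertainty in the marginals. Let $\mathcal M$ be a set of centred laws that contains $\mu$ and satisfies
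$$\nu(|x|>t)\le\mu(|x|>t)\qquad(\nu\in\mathcal M,\ t\ge1).\tag{4.3}$$
Let $\mathcal P$ contain all the laws $\nu^{\otimes\mathbb N}$, $\nu\in\mathcal M$, together with further laws whose marginals lie in $\mathcal M$. Then $\hat{\mathbb E}[\varphi(X_n)]=\sup_{\nu\in\mathcal M}\int\varphi\,d\nu$, and all the marginal requirements of the theorem hold. To prove upper END, it suffices to check for each further law $P$ that
$$E_P\prod_{i=1}^nf_i(X_i)\le K\prod_{i=1}^n\sup_{\nu\in\mathcal M}\int f_i\,d\nu\tag{4.4}$$
for the functions $f_i$ of Definition 1.2.

**Cases (e) and (f).** For $k\ge1$, put
$$\kappa=\tfrac14\min(K-1,1),\qquad s_k=2^{k(\alpha-1)},\qquad w_k=\min\{F(s_k),\ \kappa2^{k(1/2-\alpha)}\}.$$
Let $\Sigma$ be the sum of $2^k$ independent fair signs indexed by $D_k$. Hölder's inequality and $E\Sigma^4\le3(E\Sigma^2)^2$ give $E|\Sigma|\ge2^{k/2}/2$. Therefore
$$\lambda_k:=\frac{w_k2^{k\alpha}}{(1-w_k)E|\Sigma|}\le4\kappa.$$

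Define $P_k$ as follows. All coordinates outside $D_k$ are zero. With probability $w_k$, all coordinates in $D_k$ equal $-s_k$. Otherwise they are signs, with density $1+\lambda_k\operatorname{sgn}\Sigma$ relative to independent fair signs.

The block sum has mean $(1-w_k)\lambda_kE|\Sigma|-w_k2^{k\alpha}=0$. By exchangeability, every coordinate is centred. Let $\mathcal M$ consist of $\mu$, the law of a fair sign, and the marginals of the $P_k$. Condition (4.3) holds because $w_k\le F(s_k)$. Condition (4.4) holds because $-s_k\le-1$ and the density is at most $K$.

For $n\in D_{k+1}$ we have $\mathbb V(S_n\le-2^{k\alpha})\ge w_k$. With $\varepsilon=4^{-\alpha}$, the series is thus at least
$$c\sum_k2^{k(\alpha p-1)}w_k=c\sum_k\min\{2^{k(\alpha p-1)}F(s_k),\ \kappa2^{k(u-1/2)}\}.$$
This diverges because $u\ge1/2$ and the $r$-th moment of $\mu$ is infinite.

**Case (a).** Let $\xi=|X|$ with $X\sim\mu$. For large $k$, put
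$$q_k=P(\xi>2^k),\qquad\theta_k=\frac{E[\xi I(\xi>2^k)]}{1-q_k}.$$
Since $E\xi<\infty=E\xi\ln^+\xi$, we have
$$\sum_k2^kq_k<\infty,\qquad\theta_k\to0,\qquad\sum_k\theta_k=\infty.$$
Choose $k_1$ so that $\theta_k\le1$ for $k\ge k_1$ and $\prod_{k\ge k_1}(1-q_k)^{-2^k}\le K$.

For $k\ge k_1$, let $\mu_k$ be the law of $\theta_kI(\xi\le2^k)-\xi I(\xi>2^k)$. Let the $\zeta_k$ be independent, with $\zeta_k=-1$ with probability $\theta_k/(1+\theta_k)$ and $\zeta_k=\theta_k$ otherwise. Define $P$ by setting $X_i=\zeta_k$ for $i\in D_k$, $k\ge k_1$, and $X_i=0$ for $i<2^{k_1}$.

Let $\mathcal M$ consist of $\mu$, the $\mu_k$, and the marginals of $P$. These laws are centred and satisfy (4.3). For $i\in D_k$ with $k\ge k_1$,
$$f_i(X_i)\le f_i(\theta_k)\le(1-q_k)^{-1}\int f_i\,d\mu_k\qquad P\text{-a.s.},$$
which proves (4.4).

On $\{\zeta_k=-1\}$, for $2^{k+1}-1\le n<2^{k+2}$,
$$S_n\le-2^k+\sum_{j=k_1}^{k+1}2^j\theta_j=-2^k(1-o(1)).\tag{4.5}$$
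Hence $P(S_n<-n/5)\ge\theta_k/2$ for $n\in D_{k+1}$ and large $k$. The series diverges with $\varepsilon=1/5$. $\Box$

**Proof of Theorem 2.5.** Use the last construction, with any symmetric integrable $\mu$ for which $\int|x|\ln^+|x|\,d\mu=\infty$. Then $C_{\mathbb V}[|X_1|]<\infty$. The capacity is a supremum of probabilities, so it is countably sub-additive.

Under $P$, the events $\{\zeta_k=-1\}$ are independent and their probabilities have infinite sum. By the Borel-Cantelli lemma, infinitely many of them occur almost surely. Taking $n=2^{k+1}-1$ in (4.5) gives $\liminf_nS_n/n\le-1/2$, $P$-almost surely. Since $\mathbb V\ge P$, the theorem follows. $\Box$
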